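# Learning Confounded Causal Networks via Nuclear Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph is usually thought to leave no trace in observational data once an unrestricted hidden variable may influence every node. We show that for continuous variables it does leave one, provided the mechanisms are noisy and share a regularity class, which may be continuous, finitely differentiable or analytic. Our tool is nuclear conditional independence, a three-way relation that disregards all dependence of trace class. We characterize exactly the distributions that a directed acyclic graph can generate under such confounding, and we determine when two graphs generate the same ones. In particular, a hidden common cause of all variables merges no two Markov equivalence classes. For typical mechanisms, the bivariate marginals determine the skeleton and the trivariate marginals determine the equivalence class, whatever the degree of the graph and the number or dimension of the hidden variables. These orders cannot be lowered. We also give an algorithm that uses only two- and three-way tables. It controls false edges uniformly, and after a small random perturbation of the mechanisms it recovers the equivalence class with polynomial time and sample size, without sparsity or additivity.

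**Keywords:** additive conditional independence, correlation operator, hidden confounding, Markov equivalence, projective tensor product, PC-algorithm

## 1. Introduction

Let $X=(X^1,\ldots,X^p)$ be generated by a causal directed acyclic graph (DAG) $\mathsf G$. The PC-algorithm (Spirtes, Glymour, and Scheines, 2000) deletes the edge between $i$ and $j$ when it finds a set $S$ with $X^i\perp\!\!\!\perp X^j\mid X^S$. In nonparametric problems this strategy meets three obstacles. Conditioning on $X^S$ incurs the curse of dimensionality. The number of candidate sets grows exponentially with the degree of $\mathsf G$. Finally, the variables that separate $i$ from $j$ may be hidden. If one hidden variable influences all nodes, no conditional independence need hold, and every distribution is compatible with the empty graph.

Lee, Liu, Li, and Zhao (2020) addressed the first obstacle. They replaced conditional independence by the additive conditional independence (ACI) of Li, Chun, and Zhao (2014), which depends only on bivariate marginals. An ordinary causal model need not satisfy the Markov property for ACI, and they left its justification beyond the Gaussian copula open. Their work raises a basic question: how much of a general nonparametric causal network can be read from its low-dimensional marginals?

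### 1.1. Our proposal and contributions

We start from the operator that Lee et al. (2020) use to measure additive dependence,
$$R_{X^iX^j|X^S}=R_{X^iX^j}-R_{X^iX^S}R_{X^SX^S}^{-1}R_{X^SX^j}.$$
They point out that correlation operators are Hilbert–Schmidt when mean square contingencies are finite. In that case the subtracted term has two Hilbert–Schmidt factors, so it is nuclear (of trace class). *Modulo nuclear operators, their operator does not depend on $S$.* Similarly, ordinary conditional independence given $Z$ yields $R_{X^iX^j}=R_{X^iZ}R_{ZX^j}$, and here $Z$ need not be observed. This suggests asking whether a dependence is nuclear, which requires no search for a separating set.

We develop this idea for networks whose mechanisms are positive and uniformly regular in their observed arguments. No smoothness in the hidden arguments is assumed.

1. **Characterization.** We give a necessary and sufficient condition for a density to be the observed margin of a given hidden-variable DAG with a pervasive confounder (Theorem 5).
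2. **Equivalence.** We give a graphical criterion for inclusion between these models (Theorem 8). When the confounder is the only hidden node, two models coincide exactly when the observed DAGs are Markov equivalent. Their sets of bivariate marginals coincide exactly when the skeletons agree (Corollary 9).
3. **Identification.** Typical networks satisfy only the nuclear relations implied by their graph (Theorem 10). Their marginals of order three therefore determine the equivalence class of $\mathsf G$.
4. **Estimation.** An algorithm with at most $p^3$ tests controls false edges uniformly. It has polynomial time and sample complexity under small random perturbations (Theorems 12 and 14).

Typicality is always relative to the chosen regularity class. A density much smoother than the class requires can be explained by confounding alone, and its edges can be detected only with a numerical bound on the confounding. Sections 3.1 and 5.1 make both points precise.

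### 1.2. Related work

The relation between ACI and conditional independence has been studied for Gaussian copulas (Li et al., 2014) and Ising models (Tao, Li, and Xue, 2021). Budroni, Miklin, and Chaves (2016) studied causal structures that limited marginals cannot distinguish. General theories of hidden-variable DAGs (Richardson and Spirtes, 2002; Evans, 2016) leave the mechanisms unrestricted, and so give no constraint under a pervasive confounder.

Positive results under such confounding usually restrict the confounder or the form of the equations. Chandrasekaran, Parrilo, and Willsky (2012) and Frot, Nandy, and Maathuis (2019) use linear models with few hidden factors. Agrawal et al. (2023) treat additive models with many observed variables per confounder. Kocaoglu et al. (2020) bound the confounder's entropy.

The closest work uses rank. Sgouritsa et al. (2013) recognize a finite-valued confounder by the finite rank of a kernel embedding, and Mazaheri et al. (2023) learn sparse graphs under a latent class by rank tests. Passing from finite rank to nuclearity removes the restriction on the confounder's state space and leads to an exact description of the model.

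Several of our tools are borrowed. The function spaces are tensor algebras in the sense of Grothendieck (1955) and Varopoulos (1967). Lemma 7 uses discrepancy on cylinder intersections (Babai, Nisan, and Szegedy, 1992). Theorem 10 adapts the polynomial argument of Meek (1995) and the interpolation of mechanisms of Boeken, Forré, and Mooij (2026). Theorem 11 is a spectral relative of the condition of Cornfield et al. (1959), and resembles nuclear-norm bounds on nonnegative rank (Fawzi and Parrilo, 2015). Section 6.2 is a smoothed analysis in the sense of Spielman and Teng (2004).

### 1.3. Organization of the paper

Section 2 defines the networks and the new relation. Section 3 characterizes the models and their equivalence classes, and Section 4 shows that faithfulness is typical. Section 5 describes the estimator and Section 6 proves its consistency. Section 7 concludes. The Appendix contains the proofs.

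## 2. Hidden-variable networks and nuclear conditional independence

### 2.1. Function spaces and regular networks

Fix $s\in\{0,1,2,\ldots\}\cup\{\omega\}$. For a finite set $A$ we define a space $\mathscr C(A)$ of real functions on $[0,1]^A$.

- For finite $s$, it consists of the $C^s$ functions, with $\|g\|=\sum_{|\kappa|\le s}\sup|\partial^\kappa g|/\kappa!$.
- For $s=\omega$, it consists of the functions that extend holomorphically to the polydisc $\{|z|<2\}^A$ and continuously to its closure. The norm is the supremum over the polydisc.

In each case $\mathscr C(A)$ is a separable Banach space in which polynomials are dense, $\sup|g|\le\|g\|$, and $\|gh\|\le\|g\|\|h\|$. Adding a dummy argument preserves the norm. Fixing an argument, or integrating it over $[0,1]$, does not increase the norm.

Let $\mathsf D$ be a DAG on $\mathsf V\cup\mathsf H$, where $\mathsf V=\{1,\ldots,p\}$ is observed and the finite set $\mathsf H$ is hidden. The subgraph $\mathsf G$ induced on $\mathsf V$ is the *direct graph*. Write $\mathrm{fa}(c)=\{c\}\cup\mathrm{pa}(c)$, and let $\mathrm{an}(A)$ consist of $A$ and its ancestors.

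Each observed node takes values in $[0,1]$ with Lebesgue measure. Each hidden node takes values in an arbitrary probability space. A *network* $q$ assigns to every node $c$ a measurable conditional density $q_c(x_c\mid x_{\mathrm{pa}(c)})$ with respect to these measures. The joint density is $\prod_cq_c$. We write $f$ for the observed density and $f_A$ for its marginal on $A$.

**Assumption 1.** *Every $q_c$ is bounded away from zero. As a function of its observed arguments it belongs to $\mathscr C$, with norm bounded uniformly over its hidden arguments.*

Such networks are called *regular*, and $\mathscr M(\mathsf D)$ denotes the set of their observed densities, over all choices of hidden spaces. A hidden root may have any distribution on any space, since its law can serve as its reference measure. The mechanisms may contain interactions of every order.

### 2.2. Nuclear conditional independence

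For a collection $\mathscr K$ of sets of nodes, let $\mathscr N(\mathscr K)$ be the space of functions
$$g(x)=\sum_{n=1}^\infty\lambda_n\prod_{F\in\mathscr K}a_{F,n}(x_F),\qquad \|a_{F,n}\|\le1,\quad\sum_n|\lambda_n|<\infty,$$
normed by the infimum of $\sum_n|\lambda_n|$. As a quotient of a projective tensor product, it is a separable Banach space. If each member of $\mathscr K$ is contained in a member of $\mathscr K'$, then $\mathscr N(\mathscr K)\subseteq\mathscr N(\mathscr K')$.

**Definition 1.** *For disjoint $U,W,S\subseteq\mathsf V$, we call $X^U$ and $X^W$ nuclearly conditionally independent given $X^S$, and write $X^U\perp\!\!\!\perp_NX^W\mid X^S$, if*
$$f_{U\cup W\cup S}\in\mathscr N(\{U\cup S,\ W\cup S\}).$$
*For $B\subseteq A\subseteq\mathsf V$ with $|B|\ge2$, we call $B$ separable in $A$ if $f_A\in\mathscr N(\{A\setminus\{v\}:v\in B\})$.*

Thus $X^i\perp\!\!\!\perp_NX^j\mid X^S$ says that $\{i,j\}$ is separable in $\{i,j\}\cup S$. Conditional independence writes a density as a single product, whereas the nuclear version allows an absolutely convergent sum of products.

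### 2.3. Nuclear faithfulness

The graphical counterpart of separability is described by
$$\mathscr K_{\mathsf D}(A)=\{B\subseteq A:\ B\subseteq\mathrm{fa}(c)\text{ for some }c\in\mathrm{an}(A)\}.$$

**Theorem 2.** *Every $f\in\mathscr M(\mathsf D)$ satisfies*
$$f_A\in\mathscr N(\mathscr K_{\mathsf D}(A))\tag{1}$$
*for all nonempty $A\subseteq\mathsf V$. In particular, $B$ is separable in $A$ whenever $B\notin\mathscr K_{\mathsf D}(A)$.*

**Definition 3.** *A regular network is nuclearly faithful if, for all $B\subseteq A\subseteq\mathsf V$ with $|B|\ge2$,*
$$B\text{ is separable in }A\quad\Longleftrightarrow\quad B\notin\mathscr K_{\mathsf D}(A).$$

### 2.4. Skeleton and v-structures

A triple $i-k-j$ in the skeleton of $\mathsf G$ is *unshielded* if $i$ and $j$ are nonadjacent. It is a *v-structure* if, in addition, $i\to k\leftarrow j$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

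**Proposition 4.** *Nodes $i,j$ are adjacent in $\mathsf G$ if and only if $\{i,j\}\in\mathscr K_{\mathsf D}(\{i,j\})$. An unshielded triple $i-k-j$ is a v-structure if and only if $\{i,j\}\in\mathscr K_{\mathsf D}(\{i,j,k\})$.*

Under nuclear faithfulness, the edges are therefore the pairs for which $X^i\perp\!\!\!\perp_NX^j$ fails. The v-structures are the unshielded triples for which $X^i\perp\!\!\!\perp_NX^j\mid X^k$ fails. Neither rule refers to the hidden part of $\mathsf D$.

## 3. Characterization of confounded models

Call $\mathsf D$ *fully confounded* if it has a hidden root that is a parent of every other node. Let $\mathsf G^+$ denote $\mathsf G$ with such a root added.

### 3.1. The factorization theorem

Condition (1) involves signed sums of unnormalized functions, chosen separately for each marginal. Our main theorem assembles them into one positive causal model.

**Theorem 5.** *Let $\mathsf D$ be fully confounded and let $f\in\mathscr C(\mathsf V)$ be a strictly positive density. The following are equivalent:*

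*(a) $f\in\mathscr M(\mathsf D)$;*

*(b) condition (1) holds for every nonempty $A\subseteq\mathsf V$;*

*(c) condition (1) holds for every nonempty $A$ with $A=\mathrm{an}(A)\cap\mathsf V$.*

When the hidden structure is left unspecified, the condition becomes an ordered Markov property. This gives the new relation an exact causal meaning.

**Corollary 6.** *A strictly positive density in $\mathscr C(\mathsf V)$ arises from some regular network with direct graph $\mathsf G$ if and only if $\mathsf G$ has a topological order in which*
$$X^v\perp\!\!\!\perp_NX^{\mathrm{pre}(v)\setminus\mathrm{pa}_{\mathsf G}(v)}\mid X^{\mathrm{pa}_{\mathsf G}(v)}\quad\text{for every }v\in\mathsf V,$$
*where $\mathrm{pre}(v)$ is the set of predecessors of $v$.*

Theorem 5 also marks the limits of the approach. Every positive polynomial density lies in every fully confounded model. For finite $s$ the same is true of every positive $C^\infty$ density, as one sees from the Fourier series of a smooth periodic extension. All these models are thus dense in total variation. Nevertheless, they are distinct.

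### 3.2. Equivalence classes

Call a hidden space *nontrivial* if it has an event of probability strictly between zero and one.

**Lemma 7.** *Let $B\subseteq A\subseteq\mathsf V$ and $|B|\ge2$. There is a lower semicontinuous seminorm $\nu:\mathscr C(A)\to[0,\infty]$ such that*

*(a) $\nu$ is finite on $\mathscr N(\{A\setminus\{v\}:v\in B\})$;*

*(b) if $B\in\mathscr K_{\mathsf D}(A)$, then on any nontrivial hidden spaces there is a regular network on $\mathsf D$ with $\nu(f_A)=\infty$.*

**Theorem 8.** *Let $\mathsf D$ and $\mathsf D'$ have the same observed nodes, and let $\mathsf D'$ be fully confounded. Then*
$$\mathscr M(\mathsf D)\subseteq\mathscr M(\mathsf D')\quad\Longleftrightarrow\quad\mathscr K_{\mathsf D}(A)\subseteq\mathscr K_{\mathsf D'}(A)\text{ for all }A\subseteq\mathsf V.$$

**Corollary 9.** *Let $\mathsf G_1$ and $\mathsf G_2$ be DAGs on $\mathsf V$.*

*(a) $\mathscr M(\mathsf G_1^+)=\mathscr M(\mathsf G_2^+)$ if and only if $\mathsf G_1$ and $\mathsf G_2$ are Markov equivalent.*

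*(b) The two models produce the same families $(f_{\{i,j\}})_{i<j}$ if and only if $\mathsf G_1$ and $\mathsf G_2$ have the same skeleton.*

The equivalence class is therefore the right target of estimation. In this setting, no method based on bivariate marginals alone can recover v-structures throughout the model.

## 4. Typicality of nuclear faithfulness

Fix any $\mathsf D$ and nontrivial hidden spaces. Let $\mathscr Q$ be the set of regular networks, with distance $\max_c\sup\|q_c-q_c'\|$, where the supremum is over hidden arguments. This is an open convex subset of a closed affine subspace of a Banach space, so Baire's theorem applies.

**Theorem 10.** *(a) The nuclearly faithful networks contain a dense $G_\delta$ subset of $\mathscr Q$.*

*(b) Suppose $q^\theta\in\mathscr Q$ depends affinely on $\theta$ in an open subset of $\mathbb R^r$, and one member of the family is nuclearly faithful. Then the unfaithful values of $\theta$ lie in a proper algebraic set, and hence have Lebesgue measure zero.*

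Take two such typical networks, with possibly different hidden nodes and spaces. By Proposition 4, if their bivariate marginals agree, their direct graphs have the same skeleton. If their trivariate marginals agree, their direct graphs are Markov equivalent.

## 5. Estimation

From here on $s$ is finite.

### 5.1. A trace-norm inequality

Divide $[0,1]$ into $J>s$ equal cells $I_1,\ldots,I_J$. Let $\nabla$ be the $(J-s)\times J$ difference matrix
$$(\nabla g)_t=\sum_{r=0}^s(-1)^r\binom sr g_{t+r}.$$
Its operator norm is at most $2^s$. Let $P$ be the table of cell probabilities of $(X^i,X^j)$, and let $P_c$ have entries $\Pr(X^i\in I_a,X^j\in I_b,X^k\in I_c)$. With $\|\cdot\|_{\rm tr}$ denoting the sum of singular values, define
$$\tau_J(i,j\mid\emptyset)=J^{2s+1}\|\nabla P\nabla^{\mathsf T}\|_{\rm tr},\qquad
\tau_J(i,j\mid k)=J^{2s+1}\sum_{c=1}^J\|\nabla P_c\nabla^{\mathsf T}\|_{\rm tr}.$$
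For $s=0$ and uniform margins, $\sup_J\tau_J(i,j\mid\emptyset)=1+\|R_{X^iX^j}\|_{\rm tr}$, where $R_{X^iX^j}$ is the correlation operator on the full $L_2$ spaces.

Let $f(x_i\mid\text{rest})$ be the conditional density of $X^i$ given all other nodes, hidden ones included, and put
$$L(q)=\max_{i\in\mathsf V}\ \sup\left|\partial_{x_i}^sf(x_i\mid\text{rest})\right|.$$
This is finite for every regular network. It measures how sharply the rest of the system can locate one observed variable.

**Theorem 11.** *If $|S|\le1$ and $\{i,j\}\notin\mathscr K_{\mathsf D}(\{i,j\}\cup S)$, then $\tau_J(i,j\mid S)\le L(q)^2$ for every $J>s$.*

The inequality is informative for smooth densities too. For example, take $s=1$ and a single edge with density $1+\sigma\cos2\pi(x-y)$. Then $L(q)=2\pi\sigma$ and $\tau_J\to4\pi^2\sigma$. Any network $q'$ explaining this density without the edge must have $L(q')\ge2\pi\sqrt\sigma$.

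### 5.2. The NF-PC algorithm

Let $\hat\tau_J$ be computed from the empirical tables of $n$ independent observations. Given a bound $L$, a level $\alpha\in(0,1)$, and a maximal resolution $J^*$, set
$$r_J=4^sJ^{2s+2}n^{-1/2}\left\{1+\sqrt{\log(p^3J^*/\alpha)}\right\}.$$
Call $(i,j\mid S)$ *certified* if $\hat\tau_J(i,j\mid S)>L^2+r_J$ for some $s<J\le J^*$.

> **Pseudo code: NF-PC algorithm**
>
> 1. Join $i$ and $j$ whenever $(i,j\mid\emptyset)$ is certified.
> 2. For each unshielded triple $i-k-j$ of the resulting graph, record $i\to k\leftarrow j$ if $(i,j\mid k)$ is certified.

The algorithm uses $O\{p^3J^*(n+J^{*4})\}$ arithmetic operations on every graph.

## 6. Consistency

### 6.1. Uniform guarantees

The *signals* of $\mathsf G$ are the queries $(i,j\mid\emptyset)$ for its edges and $(i,j\mid k)$ for its v-structures.

**Theorem 12.** *For every regular network with $L(q)\le L$, the following hold simultaneously with probability at least $1-\alpha$.*

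*(a) Every reported edge belongs to the skeleton of $\mathsf G$.*

*(b) If every signal has $\tau_J>L^2+2r_J$ for some $s<J\le J^*$, then the reported skeleton and v-structures are exactly those of $\mathsf G$.*

Part (a) requires no faithfulness. Some bound such as $L$ is necessary for it. Without one, the model of the empty graph is dense in total variation, so no test of that model has power above its level.

### 6.2. Randomly perturbed mechanisms

We next show that a small random perturbation produces the margin needed in Theorem 12(b). Let
$$u_r=(-1)^r\binom{s+1}r,\qquad\psi(t)=\sum_{r=0}^{s+1}u_r\beta(t-r).$$
Here $\beta\ge0$ is a fixed nonzero smooth function supported in $(0,1)$, scaled so that $\sum_{r\le s}\sup|\psi^{(r)}|/r!\le1$. Note that $\int\psi=0$.

For $J=(s+2)m$, group the cells into $m$ consecutive blocks, and put $\psi_a(x)=\psi(Jx-(s+2)(a-1))$ on block $a$. For each $v\in\mathsf V$ and each set $B$ of one or two observed parents of $v$, let $A=B\cup\{v\}$ and
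$$W_{A,J}(x_A)=\sum_{a\in\{1,\ldots,m\}^A}\varepsilon_{A,a}\prod_{l\in A}\psi_{a_l}(x_l),$$
with independent uniform signs. The summands have disjoint supports, so $|W_{A,J}|\le1$ and $\|W_{A,J}\|\le J^s$. Since $W_{A,J}$ integrates to zero in $x_v$, a small multiple of it can be added to $q_v$.

**Lemma 13.** *Suppose the observed mechanisms of a regular network are at least $b>0$. Add $\eta W_{A,J}$ to $q_v$, where $0<\eta<b$. Let $\tau$ be the resulting value of $\tau_J(i,v\mid\emptyset)$ if $B=\{i\}$, or of $\tau_J(i,j\mid v)$ if $B=\{i,j\}$. For a constant $c>0$ depending only on $s$,*
$$\Pr\left(\tau\le c\,b^2\eta J^{2s+1/2}\right)\le\exp(-c\,b^4J).$$

**Theorem 14.** *Consider a regular network whose observed mechanisms are at least $b$. Suppose each observed mechanism has norm at most $M$ as a function of any single observed argument, and each $f(x_i\mid\mathrm{rest})$ has norm at most $M$ as a function of $x_i$. Let $d-1$ be the maximum degree of $\mathsf G$.*

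*For every $v$ and $A$ as above, add $\sigma d^{-3}J^{-s}W_{A,J}$ to $q_v$. This changes each mechanism by at most $\sigma$ in norm. There are $\sigma_0,C>0$, depending only on $(s,b,M)$, with the following property. If $0<\sigma\le\sigma_0$,*
$$J^*\ge J\ge C\left\{(d^3/\sigma)^{2/(2s+1)}+\log(p/\alpha)\right\},\qquad n\ge CJ^{4s+4}\log(pJ^*/\alpha),$$
*then NF-PC with $L=2\,s!\,M$ returns the equivalence class of $\mathsf G$ with probability at least $1-2\alpha$.*

At the smallest admissible resolution, the sample size is polynomial in $d/\sigma$ and $\log(p/\alpha)$. The running time is polynomial in $p$ even when $d=p$. The exponents depend only on $s$, and the hidden variables enter only through $b$ and $M$.

If the perturbation is present at all scales, no bound on the confounding has to be supplied. The smoothness may also vary from edge to edge.

**Theorem 15.** *Run NF-PC with $\alpha=1/n$ and $J^*=\lfloor n^{1/(4s+5)}\rfloor$.*

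*(a) Start from any regular network. For every $v$ and $A$, choose $\gamma_A\in(s,2s+\frac12)$ and add*
$$\delta_A\sum_{l\ge1}J_l^{-\gamma_A}W_{A,J_l},\qquad J_l=(s+2)2^l,$$
*to $q_v$, with independent signs and sufficiently small $\delta_A>0$. For almost every choice of signs, the algorithm with $L=\log n$ returns the equivalence class of $\mathsf G$ with probability tending to one.*

*(b) For fixed $L$, the algorithm is consistent on an open dense subset of $\{q\in\mathscr Q:L(q)<L\}$.*

## 7. Concluding remarks

Low-dimensional marginals can support causal learning without additivity, sparsity, or the absence of hidden variables. Dependence transmitted through a noisy intermediary is nuclear, while direct dependence typically is not. Theorems 5 and 8 show that, under a pervasive confounder, nuclear constraints make up the entire observable content of the graph.

The results have three limitations. An effect that passes wholly through a noisy hidden mediator is not an edge of $\mathsf G$ and is not reported as one. Nuclear faithfulness excludes networks much smoother than the assumed class, so it does not replace ordinary faithfulness in the usual parametric models. Finally, the exponents in Theorem 14 are large and have not been optimized, and we make no claim about performance at practical sample sizes.

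## Appendix: Proofs

We use two standard probabilistic facts.

- Suppose changing the $a$th of finitely many independent inputs changes $F$ by at most $c_a$. Then each tail of $F-EF$ at distance $t$ has probability at most $\exp(-2t^2/\sum_ac_a^2)$ (McDiarmid, 1989).
- An $m\times m$ matrix with independent mean-zero entries bounded by one has expected operator norm at most $C\sqrt m$, for an absolute constant $C$ (Vershynin, 2018, Theorem 4.4.5).

**Proof of Theorem 2.** Integrating out the non-ancestors of $A$ in reverse topological order gives
$$f_A(x_A)=\int\prod_{c\in\mathrm{an}(A)}q_c\ d\mu(z),$$
where $z=x_{\mathrm{an}(A)\setminus A}$ and $\mu$ is the product reference measure. For fixed $z$, the factor $q_c$ belongs to $\mathscr C(\mathrm{fa}(c)\cap A)$, with norm bounded uniformly in $z$.

Each factor is a Borel function of $z$ with values in that space. Indeed, evaluations at rational points form a countable separating family of continuous functionals on a separable Banach space, so they generate its Borel sets. The integrand is therefore a bounded Borel map into $\mathscr N(\mathscr K_{\mathsf D}(A))$. Its Bochner integral exists and equals $f_A$ pointwise, which proves (1).

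If $B\notin\mathscr K_{\mathsf D}(A)$, every member of $\mathscr K_{\mathsf D}(A)$ omits some $v\in B$. Hence $B$ is separable in $A$. □

**Proof of Proposition 4.** Adjacent nodes lie in the family of the child. If nonadjacent $i,j$ lie in $\mathrm{fa}(c)$, then $c$ is a child of both, so $c\notin\mathrm{an}(\{i,j\})$. This proves the first claim.

If such a $c$ belongs to $\mathrm{an}(\{i,j,k\})$, it belongs to $\mathrm{an}(\{k\})$. Then $k$ is a descendant of both $i$ and $j$, and acyclicity forces $i\to k\leftarrow j$. For the converse take $c=k$. □

**Proof of Theorem 5.** Theorem 2 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c).

Delete the confounding root, and call the remaining DAG $\mathsf D_0$, with $N$ nodes. Give its hidden nodes the state space $[0,1]$. Regard $f$ as a density on all $N$ coordinates that is constant in the hidden ones. For every nonempty ancestral set $A$ of $\mathsf D_0$, condition (c) applied to $A\cap\mathsf V$ yields
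$$f_A\in\mathscr N(\{\mathrm{fa}(v):v\in A\}),\tag{2}$$
with families taken in $\mathsf D_0$. If $A\cap\mathsf V$ is empty, then $f_A=1$ and (2) is trivial.

It suffices to write $f$ as a countable mixture of $\mathsf D_0$-networks whose mechanisms have a common positive lower bound and a common norm bound. The mixture index then serves as the root.

Let $E_v$ denote integration over $x_v$. Call $K=\prod_{v\in T}k_v(x_{\mathrm{fa}(v)})$ a *basic product* if $T\ne\emptyset$, $E_vk_v=0$ and $\|k_v\|\le1$ for all $v\in T$. Integrating first over the last node of $T$ in a topological order shows that $\int K=0$.

*Step 1: decomposition over ancestral sets.* The Hoeffding decomposition is $f=\sum_Bf^B$, where
$$f^B=\prod_{v\in B}(I-E_v)\prod_{v\notin B}E_v\,f.$$
For ancestral $A$, let $\mathrm{sk}(A)$ be the set of its nodes with no child in $A$. Then $\mathrm{an}(B)=A$ exactly when $\mathrm{sk}(A)\subseteq B\subseteq A$. Grouping terms gives
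$$f=1+\sum_{A\ne\emptyset\text{ ancestral}}\ \prod_{v\in\mathrm{sk}(A)}(I-E_v)\,f_A.\tag{3}$$

*Step 2: centering all factors.* Expand $f_A$ by (2) and consider one product $\prod_{v\in A}a_v(x_{\mathrm{fa}(v)})$ with $\|a_v\|\le1$. If $v\in\mathrm{sk}(A)$, then $x_v$ occurs only in $a_v$. The operator in (3) therefore replaces $a_v$ by $a_v-E_va_v$.

Treat the other nodes of $A$ in topological order. Put $\chi_1(x)=\cos2\pi x$ and $\chi_2(x)=\sin2\pi x$. The current factor at $v$ satisfies
$$a_v=(a_v-E_va_v)+\sum_{r=1}^2\big[(E_va_v)\chi_r(x_v)\big]\,\chi_r(x_v).$$
The first term and both bracketed terms have zero integral in $x_v$. In each of the last two terms, move the outer $\chi_r(x_v)$ into the factor of a child of $v$ in $A$. That factor still depends only on its own family. If the child lies in $\mathrm{sk}(A)$, its factor remains centered, and otherwise it is treated later.

We obtain at most $3^N$ products in which every factor is centered and has norm bounded in terms of $N$ and $s$. Consequently
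$$f=1+\sum_nc_nK_n,\qquad\sum_n|c_n|<\infty,\tag{4}$$
with basic products $K_n$.

*Step 3: small signed sums are mixtures.* Let $K=\prod_{v\in T}k_v$ be basic, and let $\zeta\in\{-1,1\}$. Draw $(\varepsilon_v)_{v\in T}$ uniformly among the sign vectors with product $\zeta$. Every nonempty proper subproduct of these signs has mean zero, so
$$E\prod_{v\in T}\left(1+\tfrac12\varepsilon_vk_v\right)=1+\zeta2^{-|T|}K.$$
Each product on the left is a $\mathsf D_0$-network, with uniform mechanisms outside $T$. Its mechanisms are at least $1/2$ and have norm at most $3/2$.

It follows that $1+\sum_nc_n'K_n'$ is a mixture of such networks whenever the $K_n'$ are basic and $\sum_n|c_n'|\le2^{-N}$. Give the $n$th term weight $2^{|T_n|}|c_n'|$, and give the remaining weight to the uniform density.

*Step 4: reduction to a polynomial.* Let $\theta=(\min f)/4$. Truncate (4). In each retained product, approximate every $k_v$ in norm by a polynomial in $x_{\mathrm{fa}(v)}$, and center that polynomial in $x_v$. By telescoping, the error is a sum of basic products with arbitrarily small total coefficient. Thus $f=Q+\rho$, where $Q$ is a polynomial and
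$$\rho=\sum_nc_n'K_n',\qquad\sum_n|c_n'|\le\theta2^{-N}.$$
Now write
$$f=\theta(1+\rho/\theta)+(Q-\theta).$$
Step 3 handles the density $1+\rho/\theta$. The polynomial $Q-\theta$ has integral $1-\theta$ and is at least $2\theta$ on the unit cube.

*Step 5: the polynomial part.* The polynomial $Q-\theta$ is positive on some larger cube $[-t,1+t]^N$. The tensor Bernstein operators $\mathcal B_m$ of that cube preserve the finite-dimensional space of polynomials of a given coordinatewise degree, and converge to the identity on it. For large $m$ we therefore have $Q-\theta=\mathcal B_mQ_m$, with $Q_m$ positive on the larger cube.

This writes $Q-\theta$ as a finite positive combination of products of univariate Bernstein polynomials, each strictly positive on $[0,1]$. After normalization these products are $\mathsf D_0$-networks, which completes the mixture. □

**Proof of Corollary 6.** Given a network, restrict a topological order of $\mathsf D$ to $\mathsf V$, and put $A=\mathrm{pre}(v)\cup\{v\}$. No child of $v$ lies in $\mathrm{an}(A)$. Each member of $\mathscr K_{\mathsf D}(A)$ is therefore contained in $\mathrm{pre}(v)$ or in $\mathrm{fa}_{\mathsf G}(v)$, and Theorem 2 applies.

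Conversely, enlarge $\mathsf G$ by giving each $v$ a hidden parent whose parents are $\mathrm{pre}(v)$. Then add a confounding root. The sets in Theorem 5(c) are the initial segments $A=\mathrm{pre}(v)\cup\{v\}$. For these, $\mathscr K_{\mathsf D}(A)$ contains both $\mathrm{pre}(v)$ and $\mathrm{fa}_{\mathsf G}(v)$, so the assumed relations imply (c). □

**Proof of Lemma 7.** Put $k=|B|$ and $\mathscr N_B=\mathscr N(\{B\setminus\{v\}:v\in B\})$. We first construct a family of continuous linear functionals $\ell$ on $\mathscr C(B)$ that is bounded on the unit ball of $\mathscr N_B$ and unbounded on the unit ball of $\mathscr C(B)$. For boundedness it suffices to consider products $\prod_{v\in B}a_v$, where $a_v$ does not depend on $x_v$ and $\|a_v\|\le1$.

*Case $1\le s<\infty$.* For $0<h\le1/(ks)$, let $\ell_h(g)$ be $h^{-2s}$ times the mixed forward difference of $g$ at the origin, with step $h$ and order $ks$ in each coordinate.

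On $[0,ksh]^B$, write $a_v$ as its Taylor polynomial of degree $s-1$ plus a remainder of size $O(h^s)$. Neither part depends on $x_v$. Expand the product. A term with at most one remainder is a polynomial of degree below $ks$ in some coordinate, so the difference annihilates it. All other terms are $O(h^{2s})$. This proves boundedness.

Now let $g_0$ be smooth, with $g_0(0)=1$ and $g_0(x)=0$ when some coordinate is at least one. The functions $h^sg_0(x/h)$ have bounded norm, and $|\ell_h|$ takes the value $h^{-s}$ on them.

*Cases $s=0$ and $s=\omega$.* For every $m$ there are signs $\varepsilon_a$, $a\in\{1,\ldots,m\}^B$, such that
$$\Big|\sum_a\varepsilon_a\prod_{v\in B}h_v(a_{B\setminus\{v\}})\Big|\le C_km^{k-1/2}\tag{5}$$
for all complex arrays with $|h_v|\le1$. For sign-valued arrays, this follows by choosing the $\varepsilon_a$ at random, applying the bounded-difference inequality, and taking a union bound over $2^{km^{k-1}}$ choices. Multilinearity extends the bound to real arrays, and then to complex arrays at the cost of a factor $2^k$.

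Choose distinct points $t_1,\ldots,t_m$, in $[0,1]$ if $s=0$ and on the open upper half of the circle $|z|=2$ if $s=\omega$. Write $t_a=(t_{a_v})_{v\in B}$, and define
$$\ell_m(g)=m^{1/2-k}\,\mathrm{Re}\sum_a\varepsilon_ag(t_a).$$
Boundedness follows from (5).

For $s=0$, some $g$ of norm one has $g(t_a)=\varepsilon_a$ for all $a$, so $\|\ell_m\|\ge\sqrt m$. For $s=\omega$, put $\phi_t(z)=\{(1+z/t)/2\}^r$ and
$$g(z)=\sum_a\varepsilon_a\Big\{\prod_v\phi_{t_{a_v}}(z_v)+\prod_v\phi_{\bar t_{a_v}}(z_v)\Big\}.$$
This polynomial has real coefficients. On the closed disc, $|1+z/t|/2\le1$, with equality only at $z=t$. As $r\to\infty$ we therefore get $g(t_a)\to\varepsilon_a$ and $\limsup\|g\|\le2$. Hence $\|\ell_m\|\ge\sqrt m/2$.

*The seminorm.* In all cases, the uniform boundedness principle gives $w\in\mathscr C(B)$ with $\sup_\ell|\ell(w)|=\infty$. Applying $\prod_{v\in B}(I-E_v)$ changes $w$ by an element of $\mathscr N_B$. After rescaling, we may thus assume that $w$ is centered in every coordinate and $\|w\|\le1/2$. Define
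$$\nu(g)=\sup_\ell\big|\ell\big(g|_{x_{A\setminus B}=0}\big)\big|.$$
This seminorm is lower semicontinuous and satisfies (a).

For (b), let $B\subseteq\mathrm{fa}(c)$ with $c\in\mathrm{an}(A)$. All mechanisms not specified below equal one. If $c\in B$, take $q_c=1+w$, so that $f_A=1+w$.

Otherwise $B\subseteq\mathrm{pa}(c)$. Take a shortest directed path $c=c_0\to\cdots\to c_r$ into $A$. Acyclicity gives $c_r\notin B$. At each node of the path choose a function $\chi$ with mean zero, positive variance and $|\chi|\le1$, using $\cos2\pi x$ at observed nodes. Set
$$q_{c_0}=1+w(x_B)\chi(x_{c_0}),\qquad q_{c_l}=1+\tfrac12\chi(x_{c_{l-1}})\chi(x_{c_l})\quad(l\ge1).$$
Successive integration gives $f_A=1+\gamma w(x_B)\cos2\pi x_{c_r}$ with $\gamma>0$. In both cases $\nu(f_A)=\infty$. □

**Proof of Theorem 8.** Sufficiency follows from Theorem 2 for $\mathsf D$ and Theorem 5 for $\mathsf D'$.

For necessity, suppose $B\in\mathscr K_{\mathsf D}(A)\setminus\mathscr K_{\mathsf D'}(A)$. Then $|B|\ge2$. Lemma 7 gives $f\in\mathscr M(\mathsf D)$ for which $B$ is not separable in $A$. By Theorem 2, $f\notin\mathscr M(\mathsf D')$. □

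**Proof of Corollary 9.** *(a)* Equal models have the same skeleton and v-structures, by Theorem 8 and Proposition 4.

For the converse, first let $s=0$. Given the root, a network on $\mathsf G_1^+$ has a continuous density that is Markov to $\mathsf G_1$ and lies between two fixed positive constants. This density also factorizes over $\mathsf G_2$. The new mechanisms are ratios of its marginals, so they satisfy Assumption 1. Hence the two models agree for $s=0$. The criterion in Theorem 8 does not involve $s$, so they agree for every $s$.

*(b)* If the skeletons differ at a pair, Lemma 7 and Theorem 2 distinguish the possible densities of that pair.

Suppose the skeletons agree, and let $f\in\mathscr M(\mathsf G_1^+)$. Let $\Pi g=\sum_{|B|\le2}g^B$, in the notation of the Hoeffding decomposition. For a polynomial $Q$ sufficiently close to $f$, the function $f'=Q+\Pi(f-Q)$ is positive. Since $\Pi f'=\Pi f$, it is a density with the same bivariate marginals as $f$.

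Each $f_A'$ is a polynomial plus $\sum_{B\subseteq A,\,|B|\le2}f^B$. Polynomials and univariate terms lie in $\mathscr N(\mathscr K_{\mathsf G_2^+}(A))$, as does $f^{\{i,j\}}$ for adjacent $i,j$. For nonadjacent $i,j$, Theorem 2 gives $f^{\{i,j\}}\in\mathscr N(\{\{i\},\{j\}\})$. Theorem 5 now yields $f'\in\mathscr M(\mathsf G_2^+)$. The reverse inclusion follows by symmetry. □

**Proof of Theorem 10.** There are finitely many pairs $(B,A)$ with $B\in\mathscr K_{\mathsf D}(A)$ and $|B|\ge2$. By Theorem 2, it suffices to treat one such pair.

*(a)* Let $\nu$ and the network $q^*$ be given by Lemma 7. The map $q\mapsto f_A$ is continuous, so $F_M=\{q:\nu(f_A)\le M\}$ is closed.

For any $q\in\mathscr Q$, the marginal $f_A$ of the network $(1-t)q+tq^*$ is a polynomial in $t$ with coefficients in $\mathscr C(A)$. Modulo the linear subspace $\{\nu<\infty\}$, this polynomial is nonzero at $t=1$. It therefore vanishes for only finitely many $t$. Thus $F_M$ has empty interior. Outside $\bigcup_{M\in\mathbb N}F_M$, the set $B$ is not separable in $A$, and Baire's theorem gives the claim.

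*(b)* Modulo $\mathscr N(\{A\setminus\{v\}:v\in B\})$, the marginal $f_A$ is a polynomial in $\theta$ that is nonzero at the faithful member. Compose it with a linear functional that is nonzero at that value. The result is a nonzero real polynomial that vanishes whenever $B$ is separable in $A$. □

**Proof of Theorem 11.** Let $Z$ collect the variables in $\mathrm{an}(\{i,j\}\cup S)\setminus\{i,j\}$. No factor of the ancestral density contains both $x_i$ and $x_j$. Hence $X^i\perp\!\!\!\perp X^j\mid Z$, and $Z$ includes $X^S$.

If a density has $s$th derivative bounded by $L(q)$, its vector $g$ of cell masses satisfies $|(\nabla g)_t|\le L(q)J^{-s-1}$. Therefore $\|\nabla g\|_2\le L(q)J^{-s-1/2}$. This bound is preserved by mixing, so it holds for the vectors $g(Z)$ and $h(Z)$ of conditional cell probabilities of $X^i$ and $X^j$.

For $S=\{k\}$ we have $P_c=E[\mathbf 1\{X^k\in I_c\}g(Z)h(Z)^{\mathsf T}]$, and so
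$$\sum_c\|\nabla P_c\nabla^{\mathsf T}\|_{\rm tr}\le E\big[\|\nabla g(Z)\|_2\|\nabla h(Z)\|_2\big]\le L(q)^2J^{-2s-1}.$$
For $S=\emptyset$, omit the indicator and the sum. □

**Proof of Theorem 12.** Let $e$ be the Euclidean norm of the error in an empirical two- or three-way table. Then $Ee\le n^{-1/2}$, and changing one observation changes $e$ by at most $\sqrt2/n$. Hence
$$\Pr\{e>(1+t)n^{-1/2}\}\le \exp(-t^2).$$
There are at most $J$ slices, each of rank at most $J$. Two applications of the Cauchy–Schwarz inequality give $|\hat\tau_J-\tau_J|\le4^sJ^{2s+2}e$.

A union bound over at most $p^3J^*$ statistics shows that all errors are at most $r_J$ with probability at least $1-\alpha$. On this event, Theorem 11 and Proposition 4 rule out certifying a nonadjacent pair, or an unshielded triple of $\mathsf G$ that is not a v-structure. This proves (a). Under the condition in (b), every signal is certified as well. □

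**Proof of Lemma 13.** Constants in this proof depend only on $s$. The formula for $\tau_J$ defines a seminorm $\tau(\cdot)$ on integrable functions of $x_A$. Since the trace norm is at most the sum of the absolute entries,
$$\tau(g)\le4^sJ^{2s+1}\|g\|_{L_1}.\tag{6}$$
The nodes of $B$ precede $v$, so the perturbed marginal is $f_A+\eta f_BW_{A,J}$. Successive conditioning in topological order gives $f_B\ge b^{|B|}\ge b^2$.

Call an index $a$ *light* if $X^B$ falls in its block $a_B$ with probability at most $2m^{-|B|}$. At least half of all indices are light. Condition on the other signs, and write the perturbed marginal as $g+Z$, where $g$ is fixed and
$$Z=\sum_{a\text{ light}}\varepsilon_aZ_a,\qquad Z_a=\eta f_B\prod_{l\in A}\psi_{a_l}.$$
The $Z_a$ have disjoint supports, so $|Z|$ is not random. Moreover,
$$\|Z\|_{L_1}\ge c_1\eta b^2,\qquad\|Z_a\|_{L_1}\le2\eta m^{-|A|}\quad(a\text{ light}).\tag{7}$$

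For a block $e$, let $u^e\in\mathbb R^J$ carry the entries $u_0,\ldots,u_{s+1}$ on that block and zeros elsewhere. Then $u^e=\nabla^{\mathsf T}y^e$, where $y^e$ has entries $1,-1$ at the first two positions of the block. The vectors $y^e$ are orthogonal and have length $\sqrt2$. On each cell of its block, $u^e$ has modulus at least one and agrees in sign with $\psi_e$.

Suppose $B=\{i\}$. Let $P$ be the table of $Z$, and put
$$Y=\sum_{a\text{ light}}\varepsilon_a\,y^{a_i}(y^{a_v})^{\mathsf T}.$$
Agreement of signs gives $\langle\nabla P\nabla^{\mathsf T},Y\rangle\ge\|Z\|_{L_1}$. The random-matrix bound gives $E\|Y\|_{\rm op}\le C\sqrt m$. By duality and Jensen's inequality,
$$E\|\nabla P\nabla^{\mathsf T}\|_{\rm tr}\ge\|Z\|_{L_1}/(C\sqrt m).$$

If $B=\{i,j\}$, apply the same argument to each slice $x_v\in I_c$. Use $Y=\pm\sum_a\varepsilon_ay^{a_i}(y^{a_j})^{\mathsf T}$, summed over the light $a$ whose block $a_v$ contains $I_c$, with the sign that $\psi_{a_v}$ has on $I_c$. Then add the bounds over $c$.

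In both cases (7) gives $E\tau(Z)\ge c_2\eta b^2J^{2s+1/2}$. Since $Z$ is symmetric and $2\tau(Z)\le\tau(g+Z)+\tau(g-Z)$, the same lower bound holds for $E\tau(g+Z)$.

By (6) and (7), flipping one light sign changes $\tau(g+Z)$ by at most $C\eta J^{2s+1}m^{-|A|}$. Because $|A|\ge2$, the squares of these bounds sum to at most $C\eta^2J^{4s}$. The bounded-difference inequality, at distance $c_2\eta b^2J^{2s+1/2}/2$, completes the proof. □

**Proof of Theorem 14.** Each observed mechanism receives at most $d^2$ terms, each of norm at most $\sigma d^{-3}$. Its total change $h_v$ thus has norm at most $\sigma/d$. Take $\sigma_0<b/2$.

Fix $i\in\mathsf V$ and all arguments other than $x_i$. The perturbed full conditional density is proportional to $f(x_i\mid\text{rest})\rho(x_i)$, where
$$\rho=\prod_c(1+h_c/q_c).$$
The product runs over $i$ and its observed children, so it has at most $d$ factors. As a function of $x_i$, each $1/q_c$ has norm at most some $C_1(s,b,M)$. Hence $\|\rho-1\|\le e^{C_1\sigma}-1\le1/3$ for small enough $\sigma_0$. The perturbed full conditional therefore has norm at most $M(4/3)/(2/3)=2M$. So $L=2\,s!\,M$ is a valid bound for every choice of signs.

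For each signal, condition on all signs except those of its set $A$, and apply Lemma 13 with lower bound $b/2$. With probability at least $1-p^3\exp(-cb^4J/16)$, every signal satisfies
$$\tau_J\ge\tfrac14c\,b^2\sigma d^{-3}J^{s+1/2}.$$
For large $C$, this probability is at least $1-\alpha$, the right side is at least $L^2+1$, and $2r_J<1$. Theorem 12 gives the result. □

**Proof of Theorem 15.** *(a)* The series converge in $\mathscr C$ because $\gamma_A>s$. Let $b$ be a positive lower bound on the original observed mechanisms, and take the $\delta_A$ so small that $\sum_A\delta_A\sum_lJ_l^{-\gamma_A}<b/2$. The perturbed network is then regular.

Apply Lemma 13 at level $l$, conditionally on all other signs. By the Borel–Cantelli lemma, almost surely every signal satisfies
$$\tau_{J_l}\ge c'J_l^{2s+1/2-\gamma_A}$$
for some $c'>0$ and all large $l$. At the largest $J_l\le J^*$, this grows like a positive power of $n$. Meanwhile $L^2=\log^2n$ and $r_{J^*}\to0$. Also $L(q)\le\log n$ for large $n$. Theorem 12 now applies with $\alpha=1/n$.

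*(b)* Each full conditional is a normalized finite product of positive mechanisms, so $L(q)$ is continuous on $\mathscr Q$. Each $\tau_J$ is continuous too. The set of networks with $L(q)<L$ and $\sup_J\tau_J>L^2$ for every signal is therefore open. It is dense in $\{L(q)<L\}$ by the proof of (a), since the $\delta_A$ can be arbitrarily small. On this set Theorem 12 gives consistency, because $J^*\to\infty$ and $r_{J^*}\to0$. □
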